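# Learning Tolerant Templates from Positive Examples Is List Decoding

Claude

*Autonomous unpublished manuscript*

Abstract—**We determine which constraints on templates make approximate template matching learnable from positive examples. The templates considered have additive, bounded integer costs, tolerate errors in a fixed fraction of the picture, and reject some blank picture. A dictionary of such templates is learnable in polynomial time, by any representation, if and only if it can be list decoded in polynomial time. It follows that there is a class of Hamming balls in which one example determines the target, but which is learnable from positive examples in polynomial time if and only if NP = RP. Under the randomized exponential time hypothesis, efficient learners for this class need almost as many counterexamples as there are pixels. For unions of polynomially many Hamming balls of a fixed relative radius below one half, a learner can be used to approximately identify one of the centers.**

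Index Terms—**Learnability, list decoding, NP-hardness, positive examples, template matching, visual concepts.**

## I. Introduction

A machine may recognize an object without being able to say what the object looks like. Shvaytser [18] drew attention to this possibility when he applied Valiant's model of learning [21] to digital pictures. Pictures containing an exact copy of one of two objects can be learned from positive examples, although identifying the objects is NP-hard [17]. He also proved that approximate matching with an unconstrained template cannot be learned from positive examples, and he advised the designer in such cases to look for constraints. In this paper we determine which constraints are enough.

Consider a set of printed markers, and say that a picture shows a marker if the two differ in at most 10% of the pixels. There is an obvious way to learn an unknown marker. Take one example, list all the markers that it could show, and use further examples to shorten the list. The first step is called *list decoding* in coding theory, and it can be very difficult. One might hope to avoid it by a good choice of representation, since the learner only has to produce some rule that accepts most examples and no counterexamples.

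We show that it cannot be avoided. For the tolerant templates defined in Section II, every learner can be turned into a list decoder at exactly the same tolerance. The decoder runs the learner on artificial examples and observes which pictures the learned rules refuse to accept.

Most earlier characterizations concern the number of examples. Learning from positive examples is governed by the Vapnik–Chervonenkis dimension of the intersections of concepts [15], [19], [13]. Recent work treats membership queries [9] and learners that must output a concept of the class [3]. Natarajan [15] also treated running time, for learners of the latter kind. Our characterization concerns running time and allows every representation.

This has a consequence for the hardness of learning. Hardness results that allow every representation have generally relied on cryptographic or average-case assumptions; see [6] for models with one-sided error. Results based on NP ≠ RP restrict the form of the rule [17], its size [10], or the number of examples [4]. The closest is that of Blanc, Koch, Strassle, and Tan [4], whose classes become efficiently learnable with a larger polynomial sample. We obtain a class for which one example is enough in principle, and no polynomial number of positive examples permits efficient learning unless NP = RP. We know of no earlier result of this kind.

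The proof uses the absence of counterexamples. It does not settle the corresponding question for learning from both kinds of examples, where barriers to such reductions are known [2].

Definitions and the main theorem are given in Section II. Section III constructs the decoder. Section IV gives the converse and describes learnable dictionaries. Section V treats NP-hardness, the number of counterexamples, and concepts with several objects or poses.

## II. Preliminary Definitions

A *picture* has $N$ pixels, each with a gray level in $\{0,\dots,q-1\}$. For square pictures $N=n^2$. A picture is *blank* if all its pixels have the same level. The number of pixels in which $x$ and $y$ differ is $d(x,y)$. A *concept* $c$ is a set of pictures. Its members are *positive* and the other pictures are *negative*. Throughout, $N$ is sufficiently large, $\log$ has base 2, and algorithms may be randomized.

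*Definition 1:* A class is *learnable from positive-only examples* if there is an algorithm with the following property. For every concept $c$ of the class, distribution $D^+$ on $c$, and $\epsilon,\delta>0$, it draws independent examples from $D^+$ and outputs a rule $h$ such that, with probability at least $1-\delta$,

$$h\subseteq c\qquad\text{and}\qquad D^+(c\setminus h)\le\epsilon .$$

The running time, and the time to evaluate $h$, are polynomial in $N,1/\epsilon,1/\delta$. The form of $h$ is arbitrary.

Our reductions need only a weaker kind of learner.

*Definition 2:* An *$(m,k)$-learner* receives $m\ge1$ independent examples from a distribution $D^+$ on the positive pictures, and $k\ge0$ from a distribution $D^-$ on the negative pictures. For every target and all $D^+,D^-$, with probability at least $3/4$ its output satisfies $D^+(c\setminus h)\le1/4$ and $D^-(h)\le1/4$. Its *time* $T$ bounds both the running time and the time to evaluate $h$.

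Definition 1 gives an $(m,0)$-learner with polynomial $m$ and $T$. Time bounds are enforced by a clock, so they also hold on invalid inputs.

### A. Templates and Dictionaries

Fix integers $q\ge2$ and $W\ge1$, and a number $0<\gamma<1$. Implicit constants may depend on them.

A *letter* is a function from gray levels to $\{0,\dots,W\}$ whose minimum is 0. Let $A\le(W+1)^q$ be the number of letters. A *word* on a set of pixels assigns a letter to each of them. A *template* $\lambda$ consists of a word $\lambda_1,\dots,\lambda_N$ and an integer threshold $\theta$. The *cost* of a picture is

$$\lambda(x)=\sum_{i=1}^N\lambda_i(x_i),$$

and $x$ *matches* $\lambda$ if $\lambda(x)\le\theta$. The concept of $\lambda$ is the set of matching pictures.

*Definition 3:* A template is *tolerant* if

a) $\gamma N\le\theta\le\max_x\lambda(x)-\gamma N$, and

b) some blank picture does not match it.

The following are tolerant for suitable constants.

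- *Hamming templates.* A binary picture matches if it is within distance $\lfloor\rho N\rfloor$ of a given center. The *tolerance* $0<\rho<1/2$ is fixed.
- *Approximate matching as in* [18]. An object occupies a fixed fraction of the pixels. A picture matches if it is black on more than a fixed fraction $0<z<1$ of the object.

The definition also covers sums of absolute or squared gray level differences, with masks and bounded integer weights, whenever a) and b) hold.

A *dictionary* $\Lambda$ specifies a set $\Lambda_N$ of tolerant templates for each $N$. We identify it with its class of concepts. Its *list size* $L$ is the largest number of templates of $\Lambda_N$ matched by one picture.

*Definition 4:* A *list decoder* for $\Lambda$ receives a picture $y$ and outputs a list of templates. Each $\lambda\in\Lambda_N$ matched by $y$ must appear with probability at least $1/2$. Other templates may also appear.

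If the lists have length at most $M$, then taking expectations gives $L\le2M$.

**Theorem 1:** *Let $\Lambda$ be a dictionary of tolerant templates.*

*a) $\Lambda$ is learnable from positive-only examples if and only if it has a polynomial time list decoder.*

*b) With unlimited time, polynomially many positive examples suffice if and only if $L$ is polynomial in $N$.*

*c) Every $(m,0)$-learner of time $T$ gives a list decoder with lists of length $(mN)^{O(1)}$ and time $(mNT)^{O(1)}$.*

Tolerance cannot be dropped. Exact matching with an arbitrary object is learnable [21], although the all-black picture matches exponentially many objects.

### B. Results Used Later

*1) Hoeffding's inequality:* Consider a sum of $s$ independent variables, each confined to an interval of length $w$. It exceeds its mean by $\tau$ or more with probability at most $\exp(-2\tau^2/(sw^2))$. The same holds below the mean.

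*2) Natarajan's lemma* [16]: A set of words *shatters* a set of pixels if two distinct letters can be chosen at each of these pixels so that all combinations of them occur. A set of words on at most $N$ pixels that shatters no $D$ pixels has at most $(NA^2)^D$ members.

*3) Concatenated codes* [22]: For every relative distance below $1/2$ there are binary linear codes with that distance and with rate bounded away from zero. They can be constructed in polynomial time for all large lengths.

## III. Teaching Learners How to Decode

In this section we prove Theorem 1c). Fix an $(m,0)$-learner of time $T$.

### A. Finding Rare Counterexamples

The lower bounds of [15], [18], [19] use the fact that a small sample does not reveal a rare counterexample. The learner must reject that counterexample all the same. We use this obligation to search for it.

**The Sieve Lemma:** *There is a procedure that receives a set $X$ of pictures and an integer $b\ge1$, and outputs at most $8mb$ members of $X$. Its time is polynomial in $|X|,m,N,T$. If a concept of the class has at most $b$ negative pictures in $X$, then all of them are output, except with probability $2^{-N^2}$.*

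*Proof:* While $|X|>8mb$, do the following. Run the learner $N^3$ times, each time on $m$ fresh uniform draws from $X$. A resulting rule that rejects at most $3|X|/8$ members of $X$ gives a vote to each member it rejects. The other rules give no votes. Keep the pictures with at least $N^3/2$ votes. Counting votes shows that at most $3|X|/4$ are kept, so there are $O(N)$ iterations.

Let $x\in X$ be negative. Let $D^+$ be uniform on the positive members of $X$, and let $D^-$ be concentrated on $x$. All $m$ draws are positive with probability at least $1-mb/|X|\ge7/8$. Conditioned on this, they are a sample from $D^+$.

Hence, with probability at least $(7/8)(3/4)>5/8$, the rule rejects $x$ and rejects at most $|X|/4+b\le3|X|/8$ members of $X$. By Hoeffding's inequality, $x$ is lost in an iteration with probability at most $e^{-N^3/32}$. Sum over at most $q^N$ pictures and $O(N)$ iterations. □

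This lemma holds for every class. From now on the target is a tolerant template $\lambda\in\Lambda_N$.

### B. Pruning a List of Words

A *bracket of width $w$* is a pair of pictures with

$$\lambda(y^{\rm in})\le\theta-Ww,\qquad \lambda(y^{\rm out})>\theta+Ww .$$

Changing $w$ pixels leaves the first positive and the second negative. For $0\le p\le N$, let $z_p$ agree with $y^{\rm out}$ on the first $p$ pixels and with $y^{\rm in}$ on the rest. Put

$$K=\bigl(8mN^{2W}(N+1)^2\bigr)^{2W(q-1)}=(mN)^{O(1)}.$$

**The Pruning Lemma:** *There is a procedure that receives two pictures, a set $R$ of pixels, and a list of words on $R$, and outputs a sublist of at most $K$ words. Its time is polynomial in $m,N,T$ and the length of the list. If the pictures form a bracket of width $|R|$ and $\lambda|_R$ is on the list, then $\lambda|_R$ is output, except with probability $2Wq\,2^{-N^2}$.*

*Proof:* For $1\le a<q$ and integers $-W<j\le W$, define the *$(a,j)$-set* of a word $\mu$ to be

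$$\{i\in R:\ \mu_i(a)-\mu_i(0)\ge j\}.$$

These $2W(q-1)$ sets determine $\mu$, because every letter has minimum 0.

Fix $(a,j)$. For $U\subseteq R$, let $x(p,U)$ have level $a$ on $U$, level 0 on $R\setminus U$, and agree with $z_p$ elsewhere. For each $p$ and each size $s$, apply the sieve with $b=N^{2W}$ to the pictures $x(p,U)$, where $U$ ranges over the $(a,j)$-sets of size $s$ of the listed words. Say that $U$ *survives* if its picture is output for some $p$. At most $8mN^{2W}(N+1)^2$ sets survive.

Keep a word if its $(a,j)$-set survives for every $(a,j)$. At most $K$ words are kept.

It remains to show that the $(a,j)$-set $U^*$ of $\lambda|_R$ survives. The picture $x(0,U^*)$ is positive and $x(N,U^*)$ is negative. At the first $p$ for which $x(p,U^*)$ is negative,

$$\theta<\lambda(x(p,U^*))\le\theta+W. \tag{1}$$

Suppose that $|U|=|U^*|$ and $|U\setminus U^*|=e$. The difference $\lambda_i(a)-\lambda_i(0)$ is at least $j$ on $U^*$ and at most $j-1$ on $R\setminus U^*$. Therefore

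$$\lambda(x(p,U))\le\lambda(x(p,U^*))-e. \tag{2}$$

By (1) and (2), $x(p,U)$ can be negative only if $e<W$. There are at most $\sum_{e<W}N^{2e}\le b$ such sets. The Sieve Lemma thus applies to the call with this $p$ and $s=|U^*|$. Sum its failure probability over $(a,j)$. □

### C. The Decoder

The given picture may lie on the boundary of the concept, and then we can afford only a bracket of logarithmic width. We use this narrow bracket to approximate the template. The approximation gives a bracket of linear width, with which we recover the template exactly.

*Proof of Theorem 1c):* Let $y$ match $\lambda$. Put

$$\eta=\frac{\gamma}{2W},\qquad t=\left\lceil\frac2\eta\log K\right\rceil=O(\log(mN)).$$

If $Wt>\gamma N/2$, then $A^N=(mN)^{O(1)}$, and we output all templates with thresholds in $\{0,\dots,WN\}$. Otherwise we perform the following trial.

*Step 1: A narrow bracket.* A *move* resets a uniformly chosen pixel to a uniformly chosen level. Obtain $y^{\rm in}$ from $y$ by a number of moves chosen uniformly from $\{0,\dots,Wt\}$.

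While the cost exceeds $\theta-Wt\ge\gamma N/2$, at least $\eta N$ pixels have positive cost. A move then lowers the cost with probability at least $\eta/q$. At most $Wt$ consecutive lowering moves are needed, so

$$\Pr[\lambda(y^{\rm in})\le\theta-Wt]\ge\frac{(\eta/q)^{Wt}}{Wt+1}.$$

Obtain $y^{\rm out}$ in the same way from a random blank picture, which is negative with probability at least $1/q$. While the cost is at most $\theta+Wt$, it is at least $\gamma N/2$ below the maximum. A move then raises it with probability at least $\eta/q$, and again at most $Wt$ such moves are needed. We therefore have a bracket of width $t$ with probability $2^{-O(t)}$.

*Step 2: An approximate template.* Suppose that Step 1 succeeded. Choose one random tape for the pruning procedure. For $|R|\le t$, let $\mathcal F(R)$ be its output, with this tape, on the list of all $A^{|R|}$ words on $R$. By a union bound, with probability $1-o(1)$ we have $\lambda|_R\in\mathcal F(R)$ for every such $R$. Suppose that this holds.

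We apply the halving algorithm [14]. The argument is a simple case of decoding a direct product; compare [11]. Given pixels $i_1,\dots,i_t$, possibly with repetitions, let $R$ be their set. Predict $\lambda_{i_j}$ to be the most frequent letter at $i_j$ among the words of $\mathcal F(R)$ that agree with $\lambda$ at $i_1,\dots,i_{j-1}$. Break ties in a fixed order. Each wrong prediction at least halves the number of agreeing words, and $\lambda|_R$ always agrees. So at most $\log K\le\eta t/2$ predictions are wrong.

The decoder chooses $j\in\{1,\dots,t\}$ and the pixels $i_l$, $l\ne j$, independently and uniformly. It guesses the letters at $i_1,\dots,i_{j-1}$ at random. For every pixel $i$, it defines $\mu_i$ as the prediction obtained by putting $i_j=i$. This requires only $N$ of the lists $\mathcal F(R)$.

If the true letters are used, the expected number of pixels with $\mu_i\ne\lambda_i$ is at most $\eta N/2$. Hence at least half of the choices of $j$ and the $i_l$ give at most $\eta N$ errors. For each such choice, the guess is right with probability at least $A^{-t}$.

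*Step 3: The exact template.* Suppose that $\mu$ has at most $\eta N$ errors. A picture of minimum $\mu$-cost has $\lambda$-cost at most $W\eta N=\gamma N/2\le\theta-\gamma N/2$. A picture of maximum $\mu$-cost has $\lambda$-cost at least $\theta+\gamma N/2$. These pictures form a bracket of width $w=\lceil\eta N/2\rceil$.

Divide the pixels into at most $\lceil2/\eta\rceil$ blocks of size at most $w$. In each block, start with the empty word and add one pixel at a time. After each addition, extend the current words in all $A$ ways and prune to at most $K$ words. With probability $1-o(1)$, the restriction of $\lambda$ is never lost.

Output all combinations of the final words of the blocks, with all thresholds in $\{0,\dots,WN\}$. This list contains $\lambda$ and has length at most $K^{\lceil2/\eta\rceil}(WN+1)$.

A trial takes time $(mNT)^{O(1)}$ and succeeds with probability $2^{-O(t)}$. Repeat it $2^{O(t)}=(mN)^{O(1)}$ times and take the union of the lists. □

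Shortening lists by excluding patterns is familiar from the study of membership comparable sets, where Sivakumar [20] combined it with the decoding of a chosen algebraic code. Here the dictionary is arbitrary, and the exclusions come from the learner.

## IV. Learnable Dictionaries

### A. One Algorithm for All Cases

The converse uses the standard method of intersecting consistent concepts [21], [15].

*The learning algorithm:*

1) Draw one example and decode it $\lceil\log(2/\delta)\rceil$ times. Let $M\ge1$ bound the number of templates obtained.

2) Draw $\lceil(M/\epsilon)\ln(2M/\delta)\rceil$ further examples. Discard each template that one of them fails to match.

3) Accept the pictures that match all the remaining templates.

*Proof of Theorem 1a) and b):* The target is listed except with probability $\delta/2$, and it is never discarded. If it is listed, then $h\subseteq c$. A template that rejects a set of $D^+$-probability greater than $\epsilon/M$ remains with probability at most $\delta/(2M)$. If no such template remains, the rule rejects a set of probability at most $\epsilon$.

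Thus a polynomial time decoder gives a polynomial time learner. With unlimited time we can decode by exhaustive search and take $M=L$. The opposite implications follow from part c). □

In particular, whenever a dictionary is learnable by some representation, it is learnable by conjunctions of polynomially many templates.

### B. How Many Templates Can Be Learned

Let $H$ be the binary entropy function.

**Corollary 1:** *The largest dictionaries of Hamming templates with tolerance $0<\rho<1/2$ that can be learned from polynomially many positive examples, with unlimited time, have $2^{(1-H(\rho)+o(1))N}$ templates.*

*Proof:* By Theorem 1b) this is the classical calculation of list decoding capacity [7]. A ball has $V=2^{(H(\rho)+o(1))N}$ pictures, and counting matches gives $|\Lambda_N|V\le L2^N$.

Conversely, draw $\lfloor2^N/V\rfloor$ centers independently and uniformly. A given picture matches $N$ or more of the draws with probability at most $1/N!<2^{-N}$. So for some outcome every picture matches fewer than $N$ draws. Then $L<N$, and at least $\lfloor2^N/V\rfloor/N$ centers are distinct. □

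For efficient learning, the codes of Guruswami and Sudan [8] give dictionaries of $2^{\Omega(N)}$ templates at any fixed tolerance below $1/2$.

The matching rule of [18] behaves differently, because the all-black picture matches every template. For that rule, a dictionary is learnable exactly when a polynomial time algorithm, given only $N$ in unary, can print a list that contains the whole dictionary with high probability.

## V. Nonlearnable Dictionaries

### A. Nonlearnability Unless NP = RP

**Theorem 2:** *For every $0<\rho<1/4$ there is a dictionary of Hamming templates with tolerance $\rho$ such that:*

*a) Every positive example determines the target.*

*b) It has a polynomial time $(O(N),O(N))$-learner.*

*c) It is learnable from positive-only examples if and only if NP = RP.*

*Proof:* Put $r=\lfloor\rho N\rfloor$. By Section II-B, there are $\ell=\Theta(N)$ with $\ell\le r$ and a linear code

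$$\mathrm{Enc}:\{0,1\}^\ell\to\{0,1\}^{N-\ell}$$

with minimum distance greater than $2r$. For each satisfiable 3-CNF formula $\varphi$, written in $\ell$ bits with padding, let $w_\varphi$ be its lexicographically first satisfying assignment, also padded to $\ell$ bits. This choice of assignment follows [4]. The centers of the dictionary are the pictures $(\mathrm{Enc}(\varphi),w_\varphi)$.

The balls are disjoint, which proves a). A Hamming ball is a linear threshold function. A threshold function consistent with $O(N)$ examples of each kind can be found by linear programming, and it has the required accuracy by [5]. This proves b).

Suppose that the dictionary is learnable. Given $\varphi$, run the decoder of Theorem 1 on $(\mathrm{Enc}(\varphi),0^\ell)$. Accept if some listed Hamming template has a center whose last $\ell$ bits satisfy $\varphi$. An unsatisfiable formula is never accepted. If $\varphi$ is satisfiable, the picture matches its template, so $\varphi$ is accepted with probability at least $1/2$. Hence NP = RP.

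Conversely, polynomially many NP queries find the unique $\varphi$ whose codeword is within distance $r$ of the first $N-\ell$ pixels of an example, and then find $w_\varphi$. If NP = RP, this is a randomized polynomial time decoder, and Theorem 1 applies. □

Membership in this dictionary is a coNP condition. One can also use a dictionary that is recognizable in polynomial time, at the price of a stronger assumption. Replace $\varphi$ by an integer of $\Theta(\ell)$ bits, and $w_\varphi$ by its sorted prime factorization. Membership is decided by linear algebra and primality testing [1]. The same proof turns any efficient positive-only learner into a randomized polynomial time algorithm that factors every integer.

### B. Nonlearnability with Few Counterexamples

Another remedy proposed in [18] is to collect counterexamples. We determine how many are needed, up to logarithmic factors.

**Theorem 3:** *An $(m,k)$-learner of time $T$ for a dictionary of tolerant templates gives a list decoder with lists of length at most $B$ and time $B\,T^{O(1)}$, where*

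$$B=\exp\bigl(O((k+1)\log^3(mN))\bigr).$$

*Proof:* We try all possibilities for the counterexamples, much as the labels are guessed in [4]. Let $t$ be the least even integer with $M=\binom t{t/2}\ge8mN^{2W}$. Put

$$Q=\lceil4\ln(4(N+1)M^k)\rceil,\qquad D=Qt=O((k+1)\log^2(mN)).$$

If $WD>\gamma N/2$, output all templates with thresholds in $\{0,\dots,WN\}$. Otherwise Step 1 of Section III-C gives a bracket of width $D$ with probability $2^{-O(D)}$. We repeat everything $2^{O(D)}$ times, and analyze a trial that has such a bracket.

*Excluding one word.* Given a set $S$ of $D$ pixels and distinct letters $\alpha,\beta$, we find a word in $\{\alpha,\beta\}^S$ that differs from $\lambda|_S$, except with probability $2^{-N^2}$.

Both letters have minimum 0, so their difference is not constant. After exchanging them if necessary, there is a level $a$ with $\alpha(a)-\alpha(0)>\beta(a)-\beta(0)$.

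Divide $S$ into $Q$ blocks of size $t$. A *half* is a set of $t/2$ pixels in one block. A *balanced word* $(U_1,\dots,U_Q)$ has $\alpha$ on a half $U_j$ of each block and $\beta$ elsewhere. For each of the $QM$ halves $U$, let $x(p,U)$ have level $a$ on $U$, level 0 on $S\setminus U$, and agree with $z_p$ outside $S$.

In one *round*, draw $m$ halves and $k$ blocks independently and uniformly, and draw a random tape for the learner. For every $p$, and each of the $M^k$ choices of a half in each drawn block, run the learner. Its positive examples are the pictures $x(p,U)$ of the $m$ drawn halves. Its counterexamples are those of the $k$ chosen halves.

Ignore the resulting rule if it rejects more than $3/8$ of the $QM$ pictures $x(p,U)$. Otherwise it *supports* each balanced word for which it rejects at least $3Q/4$ of the pictures $x(p,U_j)$. A round supports a word if one of its rules does.

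The halves of a uniform balanced word are independent. By Hoeffding's inequality, one rule supports at most a fraction $e^{-9Q/32}\le e^{-Q/4}$ of the balanced words. A round therefore supports a fraction at most

$$(N+1)M^ke^{-Q/4}\le1/4 .$$

Perform $N^3$ rounds, and output a balanced word supported in at most a quarter of them. One exists by averaging.

If $\lambda|_S$ is not a balanced word, the output differs from it. Suppose instead that $\lambda|_S=(U_1^*,\dots,U_Q^*)$. For each $p$, the $Q$ pictures $x(p,U_j^*)$ have equal cost. Take the first $p$ at which they are negative. As in (1) and (2), at most $N^{2W}\le M/(8m)$ halves of each block give negative pictures.

Let $D^+$ be uniform on the positive pictures $x(p,U)$, and let $D^-$ be uniform on the pictures $x(p,U_j^*)$. The run that chooses the true halves receives a sample from $D^-$. Its other $m$ examples are all positive with probability at least $7/8$. As in the Sieve Lemma, the round supports $\lambda|_S$ with probability greater than $5/8$. Hoeffding's inequality gives the claimed error bound.

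*Decoding.* Grow a list of words one pixel at a time, extending each word in all $A$ ways. Whenever the list shatters $A^2D$ pixels, some $D$ of them have the same pair of letters. Exclude a word on these $D$ pixels, and delete the members of the list that extend it. At least one member is deleted. Continue until no $A^2D$ pixels are shattered, and then add the next pixel.

By Natarajan's lemma, the list never has more than $A(NA^2)^{A^2D}$ words. There are at most $NA^N$ exclusions, so $\lambda$ is retained with probability $1-o(1)$. Finally attach all thresholds. Including exhaustive search for shattered sets, the time is $N^{O(D)}T^{O(1)}$. □

**Corollary 2:** *With polynomially many positive examples and unlimited time, a dictionary of tolerant templates has an $(m,k)$-learner with $k=O(1+\log L)$. Every such learner has $k+1=\Omega(\log L/\log^3N)$.*

*Proof:* The lower bound follows from $L\le2B$. For the upper bound, decode one example exhaustively. Output a listed template consistent with $O(1+\log L)=O(N)$ further examples of each kind. A union bound over at most $L$ templates gives the required accuracy. □

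The *randomized exponential time hypothesis* states that, for some $\xi>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\xi\nu})$. By the sparsification lemma [12], it then holds for formulas with $O(\nu)$ clauses.

**Corollary 3:** *Under this hypothesis, the dictionary of Theorem 2 has no polynomial time $(m,k)$-learner with $k=o(N/\log^4N)$.*

*Proof:* A formula with $O(\nu)$ clauses fits in a picture with $N=O(\nu\log\nu)$ pixels. Theorem 3 and the reduction in Theorem 2 would decide it in time $2^{o(N/\log N)}=2^{o(\nu)}$. □

### C. Several Objects and Poses

A concept that permits several objects, or one object in several poses, is a union of balls. Such a concept need not determine its centers exactly. We show that learning it still yields an approximation to one of them.

**Theorem 4:** *Fix $0<\rho<1/2$ and $0<\eta<1$. Suppose that a class of binary concepts is learnable from positive-only examples, and that each concept is a union of at most $P=N^{O(1)}$ Hamming balls of radius $r=\lfloor\rho N\rfloor$. Then a polynomial time algorithm, given any positive example of a concept, outputs a list that with probability at least $1/2$ contains a picture within distance $\eta N$ of one of its centers.*

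*Proof:* It suffices to succeed with probability $N^{-O(1)}$ and repeat. Choose $0<\kappa\le1/16$ with $2H(4\kappa)\le\eta/8$. Put

$$t=\lceil C\log N\rceil,\qquad s=\left\lceil\frac{(2+1/\kappa)t}{1-2\rho}\right\rceil,$$

where the constant $C$ is chosen last and is sufficiently large.

*Isolating a cluster.* A uniformly random picture is negative with probability $1-o(1)$. Pass from the given example to it one pixel at a time. Some picture $z$ on this path has distance exactly $r$ from its nearest center $\lambda$. Guess its position. Let $E$ be the set of $r$ pixels where $z$ and $\lambda$ differ.

Draw independent uniform pixels $e_1,\dots,e_s$ and $f_1,\dots,f_{s+4t}$. With probability $N^{-O(1)}$, all the $e_i$ are in $E$ and all the $f_i$ are outside it. Condition on this. The pixels are then distinct with probability $1-o(1)$. For $-t\le u\le4t$, obtain $z_u$ from $z$ by flipping all the $e_i$ and $f_1,\dots,f_{s+u}$. When the pixels are distinct, $d(z_u,\lambda)=r+u$.

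A center farther than $r+2s+6t$ from $z$ is farther than $r+2t$ from every $z_u$. Consider any other center $\lambda'$. Let it differ from $\lambda$ in $n_1$ pixels inside $E$ and $n_2$ outside, and put $\Delta=(n_1+n_2)/N$. Since $d(z,\lambda')=r-n_1+n_2\ge r$, we have $0\le n_2-n_1=O(\log N)$. Hence, with errors $O(\log N/N)$,

$$p_1:=\frac{n_1}r\approx\frac\Delta{2\rho},\qquad p_2:=\frac{n_2}{N-r}\approx\frac\Delta{2(1-\rho)} .$$

Flipping $e_i$ in $z$ raises the distance to $\lambda'$ with probability $p_1$, and otherwise lowers it. Flipping $f_i$ lowers it with probability $p_2$, and otherwise raises it. The sum of these $2s+u$ independent changes has mean

$$u+2s(p_1-p_2)-2up_2\ \ge\ u+\bigl(4(1-2\rho)s-8t\bigr)\Delta-o(1)\ \ge\ u+\frac{4t\Delta}\kappa-o(1).$$

The sum falls $t/2$ below its mean with probability $e^{-\Omega(t)}$, where the implicit constant is independent of $C$. Thus, with probability $1-o(1)$, all these centers and all $u$ satisfy

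$$d(z_u,\lambda')\ge r+u-t+4t\Delta/\kappa . \tag{3}$$

Call a center *near* if it is within distance $\kappa N$ of $\lambda$. By (3), a picture within distance $t$ of any $z_u$ can belong only to balls with near centers. All pictures within distance $t$ of $z_{4t}$ are negative. All pictures within distance $t$ of $z_{-t}$ lie in the ball of $\lambda$.

*Local lists.* Call a set $R$ of at most $t$ pixels *good* if every near center differs from $\lambda$ in at most $2\kappa t$ pixels of $R$. A set obtained by $t$ independent uniform draws fails to be good with probability at most $Pe^{-2\kappa^2t}\le\eta/8$.

Let $X_u$ be the set of pictures that agree with $z_u$ outside $R$. Suppose that $R$ is good, and take the first $u$ for which $X_u$ contains a negative picture. Let $F(x)$ be the distance from $x$ to the closest near center. Each $x\in X_u$ is within one pixel of a member of $X_{u-1}$, so $F(x)\le r+1$.

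Write $d_R$ for distance on $R$. Let $F_0$ be the least distance outside $R$ from $z_u$ to a near center. Since $R$ is good,

$$|F(x)-F_0-d_R(x,\lambda)|\le2\kappa t\qquad(x\in X_u).$$

The picture complementary to $\lambda$ on $R$ gives $F_0+|R|-2\kappa t\le r+1$. A negative $x$ gives $r+1\le F_0+d_R(x,\lambda)+2\kappa t$. So, on $R$, every negative member of $X_u$ is within distance $4\kappa t$ of the complement of $\lambda$. There are at most $V=\lfloor2^{H(4\kappa)t}\rfloor$ such members.

Apply the sieve with $b=V$ to every $X_u$. Let $\mathcal F(R)$ consist of all binary words on $R$ within distance $4\kappa t$ of the complement of an output picture. Then

$$|\mathcal F(R)|\le8m(5t+1)V^2\le2^{\eta t/4}.$$

With one fixed random tape, with probability $1-o(1)$ we have $\lambda|_R\in\mathcal F(R)$ for every good $R$.

Apply Step 2 of Section III-C to these lists. With the true bits in place of the guesses, the expected fraction of wrong predictions is at most $\eta/4+\eta/8<\eta/2$. So with probability at least $2^{-t-1}$ that step produces a picture within distance $\eta N$ of $\lambda$. □

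**Corollary 4:** *Fix $0<\rho<1/2$. Let $G$ be a group of pixel permutations that can be listed in polynomial time, such as the group generated by cyclic translations and quarter turns. Let $\Lambda$ be a $G$-invariant set of binary centers with a polynomial time list decoder at some fixed positive tolerance, however small. The concepts "within distance $\lfloor\rho N\rfloor$ of $g\lambda$ for some $g\in G$," for $\lambda\in\Lambda$, are learnable from positive-only examples if and only if $\Lambda$ has a polynomial time list decoder at tolerance $\rho$.*

*Proof:* Given a picture that matches $\lambda$, use Theorem 4 to approximate some $g\lambda$ within the small tolerance. Decode the approximations, apply every element of $G$, and repeat a constant number of times. Conversely, use the algorithm of Section IV-A with each listed ball replaced by the union of its images under $G$. □

## VI. Concluding Remarks

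For tolerant templates, recognition from positive examples is equivalent, up to polynomial factors, to identification within a short list. A designer can therefore test a proposed constraint on templates by asking whether it permits list decoding. If it does, the algorithm of Section IV learns. If it does not, no change of representation will help. When the lists are too long, the logarithm of their size gives the number of counterexamples to collect, up to logarithmic factors.

The reductions depend on the requirement that learning succeed for every distribution, since they use examples very close to the boundary of a concept. They do not exclude learning under a particular noise model, or with a wide margin between examples and counterexamples. The exponents in Theorem 1 also grow with $q$, $W$, and $1/\gamma$. We do not know the corresponding characterization for tolerances that are a vanishing fraction of the picture, or for elastic matching with exponentially many deformations.
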